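# A minimax rate with a plateau for high dimensional regression under a sparse, nearly singular covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dendramis, Giraitis and Kapetanios (2021) estimate a large regression by thresholding the joint sample covariance matrix of the dependent variable and the regressors, and suggest shrinkage when the result cannot be inverted. We ask how well one can predict when the true matrix is sparse but arbitrarily close to singular, and whether screening the regressors then helps. Consider $T$ Gaussian observations on $p\ge T^2$ regressors, a fixed bound (at least ten) on the number of nonzero covariances per row, and a coefficient vector of bounded Euclidean norm. We show that the minimax excess prediction risk has order

$$\min\Big\{\sqrt{\frac{\log p}{T}},\;T^{-2/5}\Big\}+\frac{\log p}{T}.$$

Thresholding with shrinkage is optimal up to $\log p\asymp T^{1/5}$ and suboptimal beyond it. Between $\log p\asymp T^{1/5}$ and $\log p\asymp T^{3/5}$, the optimal rate does not depend on the number of regressors. It is attained by a multistage screening procedure based on exhaustive search.

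**Keywords:** large dimensional regression, sparse covariance matrix, multicollinearity, screening, minimax rate.

## 1 Introduction

This paper studies prediction from many regressors when most pairs of variables are uncorrelated. Such sparsity does not exclude multicollinearity. Variables that are each correlated with only a few others can still have a linear combination of almost zero variance. A small error in the covariance matrix can then cause a large error in the regression coefficients.

Two lines of work are relevant. The first restricts the coefficients or the decay of the spectrum. Minimax prediction rates for sparse coefficients are given by Raskutti et al. (2011) and Verzelen (2012), and Kelner et al. (2021) study computation under ill-conditioned designs. Silin and Fan (2022) allow dense coefficients under eigenvalue decay. Screening methods include the marginal rule of Fan and Lv (2008), designed for $\log p$ growing like a power of $T$, and the rule of Jin et al. (2014), which uses the graph of a sparse Gram matrix to find sparse signals.

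The second line restricts the entries of the covariance matrix. With at most $n$ nonzero entries per row, thresholding has operator norm error $O_p(n\sqrt{\log p/T})$ (Bickel and Levina (2008); see also El Karoui (2008)). Cai and Zhou (2012) establish the optimality of this rate. Thresholded matrices are used for variable selection by Jeng and Daye (2011) and for classification by Shao et al. (2011).

The closest work is Dendramis, Giraitis and Kapetanios (2021), henceforth DGK, who threshold the *joint* covariance matrix of the dependent variable and the regressors. For fixed $n$, their Theorem 1 gives excess prediction risk $O_p(\log p/T)$. Its proof requires eigenvalues bounded away from zero. DGK also discuss two modifications. One is shrinkage, to restore invertibility. The other is preliminary screening, which adds little in their simulations and which, they suggest, thresholding may make unnecessary.

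We ask whether thresholding and shrinkage suffice once the eigenvalue condition is removed. The answer is determined by

$$\psi=\min\Big\{\sqrt{\frac{\log p}{T}},\;T^{-2/5}\Big\}+\frac{\log p}{T}. \tag{1}$$

We prove three results. First, thresholding with shrinkage has worst-case rate exactly $\sqrt{\log p/T}$. The upper bound is a direct consequence of the operator norm theory, and we know of no better earlier guarantee for this problem. Second, no estimator improves on $\psi$. Third, and mainly, a screening procedure attains $\psi$. When $\log p\gg T^{1/5}$, its error is smaller than the level at which a single covariance can be told apart from noise in a search over all pairs.

Section 2 introduces the model and the basic estimator. Section 3 gives the rate of that estimator and the lower bound. Section 4 presents the screening procedure. Section 5 discusses computation and scope, and Section 6 concludes. All proofs are in the Appendix.

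## 2 Estimation by thresholding and shrinkage

We observe $z_t=(y_t,x_t')'$, $t=1,\dots,T$, with covariance matrix $\Sigma=(\sigma_{ij})$. Coordinates are numbered $0,\dots,p$, with $0$ for the dependent variable. Write $\Sigma_x$ and $\Sigma_{xy}$ for the usual blocks. The regression model is

$$y_t=x_t'\beta+u_t, \tag{2}$$

where $\beta$ is the solution of $\Sigma_x\beta=\Sigma_{xy}$ of smallest Euclidean norm. We use the sparsity class of DGK, with variances bounded by one:

$$\mathcal Q_n=\Big\{\Sigma\succeq0:\ \sigma_{ii}\le1,\ \sum_j1\{\sigma_{ij}\ne0\}\le n\ \text{ for all } i\Big\}. \tag{3}$$

Let $\mathcal Q_n(B)$ be the subclass with $\|\beta\|\le B$. The prediction risk and excess risk of $b\in\mathbb R^p$ are

$$R(b)=E(y_t-x_t'b)^2,\qquad \mathcal E(b)=R(b)-R(\beta)=(b-\beta)'\Sigma_x(b-\beta).$$

Let $\hat\Sigma=T^{-1}\sum_tz_tz_t'$, and let $T_\lambda$ set to zero every entry of absolute value at most $\lambda$. The basic estimator solves

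$$\big(\rho_0T_\lambda(\hat\Sigma_x)+\rho_1I\big)b=T_\lambda(\hat\Sigma_{xy}),\qquad \lambda=\kappa\sqrt{\log p/T}, \tag{4}$$

where $\rho_0,\rho_1\ge0$ and $\rho_0+\rho_1\ge1$. The choice $(\rho_0,\rho_1)=(1,0)$ is estimator (6) of DGK. The choice $\rho_0=1-\rho_1$ is their shrinkage rule (19) with identity target.

## 3 Theoretical properties

The following assumptions hold throughout.

**Assumption 1** *The $z_t$ are independent $N(0,\Sigma)$ vectors, and $p\ge T\ge3$.*

**Assumption 2** *$\Sigma\in\mathcal Q_n$ for a fixed, known $n$.*

There is no lower bound on any eigenvalue. We also do not require $\beta$ to be sparse, so the results isolate what covariance sparsity contributes.

**Theorem 1** *(i) Let $\log p\le T$, let $\kappa$ be a sufficiently large absolute constant, and take $(\rho_0,\rho_1)=(1,4n\lambda)$. With probability at least $1-1/p$, equation (4) has a unique solution $\hat\beta_\lambda$, and*

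$$R(\hat\beta_\lambda)\le\min_b\big\{R(b)+6n\lambda(1+\|b\|^2)\big\}.$$

*(ii) Fix $n\ge4$ and $\kappa>0$, and let $T\to\infty$ with $\log p=o(T)$. There are an absolute constant $c>0$ and matrices $\Sigma\in\mathcal Q_n(1)$ such that, with probability tending to one, every solution $b$ of (4), for every permitted $(\rho_0,\rho_1)$, has $\mathcal E(b)\ge c\lambda$.*

Part (ii) covers any data-driven choice of the shrinkage weights, including cross validation. The next result applies to all estimators.

**Theorem 2** *There are absolute constants $c>0$ and $T_0$ with the following property. Let $n\ge10$, $B\ge1$, $T\ge T_0$ and $p\ge T^2$. For every estimator $\hat b$ there is a positive definite $\Sigma\in\mathcal Q_n(B)$ under which*

$$\Pr\big(\mathcal E(\hat b)\ge c\min\{1,B^2\psi\}\big)\ge1/5.$$

Thus screening cannot improve the rate when $\log p=O(T^{1/5})$. For larger $p$ the two theorems leave a gap, which the next section closes.

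## 4 A refinement using screening

We first explain the exponent $2/5$ informally. Join two variables when their covariance is nonzero. To predict with excess risk of order $\tau$, it suffices to use the regressors within graph distance $O(\tau^{-1/2})$ of $y_t$. There are at most $\exp(O(\tau^{-1/2}))$ of them. If this set were known, thresholding within it would give an error of order $(\tau^{-1/2}/T)^{1/2}$. This equals $\tau$ at $\tau=T^{-2/5}$.

The set is unknown, however. Covariances between $\tau$ and $\sqrt{\log p/T}$ matter for prediction but cannot be detected one at a time. The set may also have far more than $T$ elements, so the usual bounds for best subset selection do not apply.

We therefore accept a subset only if a sparse matrix fits the data on it, at a threshold suited to the size of that subset. The fit is checked along *probe* vectors, which locate directions of low variance and are learned from earlier observations. They play a role similar to the pseudo-variables that Chaudhuri et al. (2007) use when the zero pattern is known.

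The procedure halves a ridge parameter at each stage. Put $\tau_0=4$ and $s_0=1$. At stage $k\ge1$, set

$$\begin{gathered}\tau=\tau_k=2^{2-k},\qquad r=\lceil100\sqrt{n/\tau}\,\rceil,\qquad s_k=s_{k-1}+2n^{r+1},\qquad L=\min\{r,\log p\},\\ \eta=\epsilon\tau,\qquad\gamma=\epsilon\sqrt\tau,\qquad K=K_k=\big\lceil\Lambda\big(L/\eta^2+\log p/\gamma^2\big)\big\rceil .\end{gathered}\tag{5}$$

Here $\epsilon\le1/2$ is small and $\Lambda\ge1$ is large. Both depend only on $n$.

Write $\mathbb R^A$ for the vectors supported on $A\subset\{0,\dots,p\}$, and $e_i$ for the coordinate vectors. Call a set $I$ *small* if $1\le|I|\le2n$. The procedure keeps a list $\mathcal F_I$ of $|I|$ probes for every small $I$.

For a nonempty set $A$, let $A^{(0)}=A$. Obtain $A^{(i+1)}$ by adding to $A^{(i)}$ the supports of all probes in the lists $\mathcal F_I$ with $I\subset A^{(i)}$. For a matrix $M$, define

$$\mathcal F(A)=\bigcup_{\text{small } I\subset A^{(2n)}}\mathcal F_I,\qquad \chi(A,M)=\sum_{v\in A}\Big(\max_{f\in\mathcal F(A)}|f'Me_v|-\eta\Big)_+^2. \tag{6}$$

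Both $\mathcal F(A)$ and $\chi(A,M)$ increase with $A$, and $\chi$ is convex in $M$.

> **Algorithm 1: Multistage screening and estimation**
>
> 1. Start from $w=e_0$ and $\mathcal F_I=\{e_i/2:i\in I\}$.
> 2. For $k=1,2,\dots$, as long as $K_1+\dots+K_k\le T$:
>    - (a) Compute the sample second moment matrix $\hat\Sigma_k$ of the next $K_k$ observations. For the rest of this stage, call $(S,\Gamma)$ *admissible* if $\operatorname{supp}(w)\subset S$, $|S|\le s_k$, $\Gamma\in\mathcal Q_n$ and $\chi(S,\hat\Sigma_k-\Gamma)\le2n\gamma^2$.
>    - (b) Minimize $2d'(\Gamma+\tau I)w+d'(\Gamma+\tau I)d$ over admissible $(S,\Gamma)$ and $d\in\mathbb R^S$ with $d_0=0$. The next value of $w$ is $w+d$.
>    - (c) Let $\mathcal K$ consist of all $f$ such that $f\in\mathbb R^S$ and $f'(\Gamma+\tau I)f\le1$ for some admissible $(S,\Gamma)$. The next list $\mathcal F_I$ consists of $|I|$ elements of $\mathcal K$ whose restrictions to $I$ have the largest absolute determinant.
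> 3. Return $\hat\beta_S=-(w_1,\dots,w_p)'$.

The optima exist by compactness, and ties are broken measurably. If some stage has no admissible pair, the algorithm returns zero.

**Theorem 3** *There are constants $\epsilon,\Lambda,C$, depending only on $n$, such that with probability at least $1-1/p$,*

$$R(\hat\beta_S)\le\min_b\big\{R(b)+C\min\{1,\psi\}(1+\|b\|^2)\big\}.$$

Taking $b=\beta$ and $b=0$, and combining with Theorem 2, gives the main conclusion.

**Corollary 1** *For fixed $n\ge10$, $B\ge1$ and $p\ge T^2$, the minimax rate in probability of the excess risk over $\mathcal Q_n(B)$ is $\min\{1,B^2\psi\}$. Algorithm 1 attains it without knowledge of $B$.*

For fixed $B$ and $\log p=T^\xi$, the rates are as follows.

| Dimension | Basic estimator (4) | Minimax rate |
|---|---|---|
| $0<\xi\le1/5$ | $T^{-(1-\xi)/2}$ | $T^{-(1-\xi)/2}$ |
| $1/5\le\xi\le3/5$ | $T^{-(1-\xi)/2}$ | $T^{-2/5}$ |
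| $3/5\le\xi<1$ | $T^{-(1-\xi)/2}$ | $T^{-(1-\xi)}$ |

In the middle range, additional regressors do not change the rate. In the last range, the rate that DGK obtain under an eigenvalue condition is attainable without one.

## 5 Computational aspects and scope

Algorithm 1 searches over subsets and zero patterns and is not a polynomial time method. Its purpose is to determine the statistical limit. We do not know whether that limit can be reached in polynomial time when $\log p\gg T^{1/5}$.

The constants grow rapidly with $n$, and we make no claim about growing $n$ or small sample performance. The proof uses Gaussianity and independence, so it does not cover the time series settings of DGK.

## 6 Conclusion

Sparsity of the joint covariance matrix permits consistent prediction with dense coefficients of bounded norm and no invertibility condition. Thresholding and shrinkage are rate optimal up to $\log p\asymp T^{1/5}$. Beyond that point screening improves the rate, which stays at $T^{-2/5}$ until the search cost $\log p/T$ overtakes it.

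## 7 Appendix

### 7.1 Auxiliary lemmas

Call $u\ne v$ adjacent if $\sigma_{uv}\ne0$. Let $\operatorname{dist}$ be the graph distance, and let $\mathcal N(J,t)$ be the set of indices within distance $t$ of $J$. Then $|\mathcal N(J,t)|\le|J|n^t$ and $\|\Sigma\|\le n$.

For $\tau$ and $r$ as in (5), put $H=\Sigma+\tau I$, $\|d\|_H^2=d'Hd$, and

$$\|a\|_A^*=\max\{a'd:\ d\in\mathbb R^A,\ \|d\|_H\le1\}=(a_A'H_{AA}^{-1}a_A)^{1/2}.$$

We omit $A$ when it is the full index set. Functions multiply vectors coordinatewise. A function $\phi:S\to[0,1]$ is *slow* if it changes by at most $1/r$ between adjacent points of $S$.

Part (i) of the next lemma is a discrete form of the IMS localization formula (Cycon et al. (1987)). Part (iii) uses the polynomial approximation argument of Demko et al. (1984).

**Lemma 1** *Let $S$ be any index set and let $d\in\mathbb R^S$.*

*(i) If $\theta:S\to\mathbb R$ changes by at most $2/r$ between adjacent points, then*
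$$\|d\cos\theta\|_H^2+\|d\sin\theta\|_H^2\le\|d\|_H^2+\tau\|d\|^2/5000.$$

*(ii) If $\phi$ is slow, then $\|\phi d\|_H\le3\|d\|_H$.*

*(iii) There is a matrix $P$ with $\frac12H_{SS}^{-1}\preceq P\preceq\frac32H_{SS}^{-1}$ and $P_{uv}=0$ whenever $\operatorname{dist}(u,v)>r$.*

**Proof.** The left side in (i) equals $\sum_{u,v}H_{uv}d_ud_v\cos(\theta_u-\theta_v)$. Since $1-\cos t\le t^2/2$, it exceeds $\|d\|_H^2$ by at most $2nr^{-2}\|d\|^2$. For (ii), apply (i) with $\theta=\arcsin(\phi/2)$.

For (iii), let $\mathcal C_r$ be the Chebyshev polynomial of degree $r$, and put
$$q(t)=\frac{\mathcal C_r(1+2(\tau-t)/n)}{\mathcal C_r(1+2\tau/n)}.$$
Then $q(0)=1$, and $|q|\le(1+2r^2\tau/n)^{-1}\le1/2$ on $[\tau,n+\tau]$. Take $P=H_{SS}^{-1}(I-q(H_{SS}))$, which is a polynomial in $H_{SS}$ of degree $r-1$. ∎

**Lemma 2** *Let $\mathcal L$ be the Laplacian of the torus $(\mathbb Z/m\mathbb Z)^3$, defined by $d'\mathcal Ld=\sum_u\sum_{i=1}^3(d_{u+e_i}-d_u)^2$, and let $M=m^3$. Its pseudoinverse satisfies $\mathcal L^+_{uu}\le1$. Consequently, for $\eta>0$,*

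$$[(\mathcal L+\eta I)^{-1}]_{uu}\le1+(M\eta)^{-1},\qquad(d_u-d_v)^2\le4\,d'\mathcal Ld.$$

**Proof.** The eigenvalues are $4\sum_i\sin^2(\pi k_i/m)\ge16\|k\|^2/m^2$, for integer vectors $k\in(-m/2,m/2]^3$. At most $26j^2$ such vectors have $\|k\|_\infty=j$. By translation invariance, $\mathcal L^+_{uu}\le m^{-3}(m^2/16)(13m)\le1$. The kernel of $\mathcal L$ consists of the constant vectors, which gives both consequences. ∎

### 7.2 Proof of Theorem 1

(i) Bernstein's inequality gives $\Pr(|\hat\sigma_{ij}-\sigma_{ij}|>\lambda)\le2\exp(-cT\min\{\lambda,\lambda^2\})$. For large $\kappa$, all entries are therefore within $\lambda$ of their targets with probability at least $1-1/p$.

On this event, thresholding preserves the zeros of $\Sigma$ and estimates the other entries within $2\lambda$. Hence

$$\Sigma+2n\lambda I\preceq T_\lambda(\hat\Sigma)+4n\lambda I\preceq\Sigma+6n\lambda I.$$

The vector $(1,-\hat\beta_\lambda')'$ minimizes the middle quadratic form among vectors whose coordinate $0$ equals one. This proves (i).

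(ii) Let $x_1,x_2$ have unit variances and covariance $-\lambda/2$. With further independent standard normal variables $\xi,u$, put

$$x_3=(x_1+x_2+\sqrt\lambda\,\xi)/2,\qquad y=(x_1+x_2+u)/2.$$

Let the other regressors be independent with variance $\lambda^4$. Then $\beta=(1/2,1/2,0,\dots,0)'$.

With probability tending to one, all sample variances are at most twice their expectations, so thresholding removes every entry involving the other regressors. Since $T^{-1/2}=o(\lambda)$, it also removes $\hat\sigma_{12}=-\lambda/2+o_p(\lambda)$, and it keeps the remaining entries.

Multiply (4) by $g'=(1,1,-2,0,\dots,0)$ and use $g'x=-\sqrt\lambda\,\xi$. With $b_\circ=(b_1,b_2,b_3)'$, this gives

$$\rho_0\frac\lambda2\big(b_1+b_2-b_3+o_p(1)\|b_\circ\|\big)+\rho_1(b_1+b_2-2b_3)=o_p(\lambda),$$

uniformly in $b,\rho_0,\rho_1$. If $\|b_\circ-\beta_\circ\|\le1/10$, the left side is at least $\lambda/4$ with probability tending to one, a contradiction. The covariance matrix of $(x_1,x_2,x_3)$ has smallest eigenvalue at least $c\lambda$, and (ii) follows. ∎

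### 7.3 Proof of Theorem 2

We bound the risk below by each of the two terms in (1). Constants in this subsection are absolute, and $T$ is large.

Both constructions have variances at most 10. Dividing $\Sigma$ by 10 changes neither $\beta$ nor the information in the data, and divides $\mathcal E$ by 10. Unused regressors are independent standard normal variables. They can only add to the excess risk, so we ignore them.

We use the following fact twice. If each of several events has probability at least $2/5$, then with probability at least $1/5$ a quarter or more of them occur.

#### 7.3.1 The first term

As in Cai and Zhou (2012), we test one parameter at a time while averaging over the positions of weak covariances. Put

$$\ell=\min\{\log p,T^{1/5}\},\qquad\eta=2^{-11}\sqrt{\ell/T},\qquad D=\lceil1.3\ell\rceil,\qquad B_0^2=\min\Big\{\frac{B^2}2,\frac1{128\eta}\Big\}.$$

Then $\ell\ge2\log T$, $\eta^{-1}\le Ce^{\ell/4}$ and $2^D\ge e^{0.9\ell}$. It suffices to prove a lower bound of order $\eta B_0^2$.

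*Construction.* Take a binary tree of depth $D$ rooted at index $0$, and extend every leaf by a path of $D$ further vertices. Let $V$ be the set of these $N=D2^D$ path vertices. Write $v^-$ for the parent of $v$.

Define positive weights $a_v$, constant on each level, by $a_0=1$ and

$$\sum_{v\text{ on level }k}a_v^2=\mu_k:=\min\{2^k,B_0^2/(2D)\},\qquad1\le k\le2D.$$

Then $a_v\le a_{v^-}$ and $\sum_{v\ne0}a_v^2\le B_0^2$. On $V$ the weights have a common value $h$, with $Nh^2=B_0^2/2$. Define the symmetric matrix $\mathcal A$ by

$$w'\mathcal Aw=\sum_{v\ne0}\Big(w_v-\frac{a_v}{a_{v^-}}w_{v^-}\Big)^2.$$

Add a set $U$ of $N/2$ new indices, on which $a$ and $\mathcal A$ vanish. The number of regressors used is at most $4D2^D\le e^\ell\le p$.

Let $M\in[1/\eta,8/\eta)$ be a power of 8. Split each of $V$ and $U$ into blocks of size $M$, and call the blocks of the latter $U_1,\dots,U_q$. Let $\mathcal L_*$ be the sum of the torus Laplacians on all the blocks.

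Draw independent uniform signs $\theta_1,\dots,\theta_q$ and an independent uniform injection $\iota:U\to V$. Set

$$\Sigma=\mathcal A+\mathcal L_*+2\eta I+\eta\sum_{k=1}^q\theta_k\sum_{i\in U_k}\big(e_ie_{\iota(i)}'+e_{\iota(i)}e_i'\big). \tag{7}$$

Each row has at most 10 nonzero entries. The last term has norm $\eta$, so $\Sigma\succeq\mathcal L_*+\eta I$. This inequality persists if some of the pairs $(i,\iota(i))$ are omitted.

*The coefficients determine the signs.* The vector $w=(1,-\beta')'$ minimizes $w'\Sigma w$ subject to $w_0=1$. Comparison with $a$ gives

$$w'\mathcal Aw+2\eta+\eta\|\beta\|^2\le w'\Sigma w\le a'\Sigma a\le2\eta+2\eta B_0^2.$$

Thus $\|\beta\|\le B$ and $w'\mathcal Aw\le2\eta B_0^2$.

Write $w_v/a_v-1$ as a sum of increments along the path from the root. Apply the Cauchy–Schwarz inequality with weights $\mu_k$, and average over a level. The average of $(w_v/a_v-1)^2$ on any level is then at most $(\sum_k\mu_k^{-1})\,w'\mathcal Aw$. Since $\sum_k\mu_k^{-1}\le1+4D^2/B_0^2$,

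$$\sum_{v\in V}(w_v-h)^2\le Nh^2\big(2\eta B_0^2+8\eta D^2\big)\le Nh^2/32. \tag{8}$$

The last inequality uses $D\le2\ell$ and $\ell^5\le T$. This is where the plateau enters the lower bound.

Let a bar with subscript $k$ denote an average over $U_k$. Summing the normal equations $(\Sigma w)_i=0$ over $U_k$ gives $\bar\beta_k=\theta_k(2M)^{-1}\sum_{i\in U_k}w_{\iota(i)}$. By (8),

$$M\sum_k(\bar\beta_k-\theta_kh/2)^2\le Nh^2/128.$$

Given an estimate $b$, estimate $\theta_k$ by the sign of $\bar b_k$. If at least a quarter of these signs are wrong, then $M\sum_k(\bar b_k-\theta_kh/2)^2\ge Nh^2/32$. The triangle inequality then yields

$$\mathcal E(b)\ge\eta\|b-\beta\|^2\ge\eta Nh^2/128=\eta B_0^2/256. \tag{9}$$

*The signs cannot be estimated.* Fix $k$, and let $\mathbb P_\pm$ be the laws of the data given $\theta_k=\pm1$. Remove the $M$ pairs $(i,\iota(i))$, $i\in U_k$, from (7) one at a time. Once all are removed, the two laws coincide.

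Consider the removal of one pair. Condition on the signs and on all values of $\iota$ except $\iota(i)$. The latter is uniform on a set $F\subset V$ with $|F|\ge N/2$. Let $\Omega$ be the inverse covariance matrix after the removal. Then $\|\Omega\|\le1/\eta$, and Lemma 2 gives $\Omega_{uu}\le2$ for $u\in U\cup V$.

Put $E_v=\eta\theta_k(e_ie_v'+e_ve_i')$, so that $\|\Omega^{1/2}E_v\Omega^{1/2}\|\le4\eta<1/2$. Let $v,v'$ be independent and uniform on $F$. Gaussian integration shows that the chi-squared divergence $\mathcal D$ of the mixture before the removal from the law after it satisfies

$$1+\mathcal D=E\det(I-\Omega E_v\Omega E_{v'})^{-T/2}.$$

The matrix product has rank at most two. With $t=\Omega_{ii}\Omega_{vv'}+\Omega_{iv}\Omega_{iv'}\in[-8,8]$, the determinant equals

$$1-2\eta^2t+\eta^4(\Omega_{ii}\Omega_{vv'}-\Omega_{iv}\Omega_{iv'})^2\ge1-2\eta^2t.$$

Since $T\eta^2=2^{-22}\ell$, Taylor's theorem gives

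$$(1-2\eta^2t)^{-T/2}\le1+T\eta^2t+e^{\ell/20}t^2.$$

With $\bar e=|F|^{-1}\sum_{v\in F}e_v$, we have $Et\le2\Omega_{ii}\,\bar e'\Omega\bar e\le8/(\eta N)$. Also $\sum_v\Omega_{uv}^2\le\Omega_{uu}/\eta$, which gives $Et^2\le64/(\eta N)$. Hence $\mathcal D\le Ce^{\ell/20}/(\eta N)$.

Total variation distance is convex and is at most $\sqrt{\mathcal D}/2$. Summing over the removals for both signs gives

$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le C\Big(\frac{e^{\ell/20}}{\eta^3N}\Big)^{1/2}\le Ce^{-\ell/20}\le\frac15.$$

Each sign is therefore wrong with probability at least $2/5$. So (9) holds with probability at least $1/5$ under the prior, and hence under some matrix (7).

#### 7.3.2 The second term

Now put $\eta^2=\min\{1,\log p/T\}/20$. Let $M$ be the largest cube not exceeding $\min\{B^2,\eta^{-2}\}$. On a torus with $M$ vertices, one of which is index $0$, take $z^\circ\sim N(0,\Sigma^\circ)$ with $\Sigma^\circ=\mathcal L+e_0e_0'$. Lemma 2 gives $d_v^2\le5\,d'\Sigma^\circ d$, so the diagonal entries of $(\Sigma^\circ)^{-1}$ are at most 5.

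Give each vertex $v$ its own $\lceil\sqrt p\,\rceil$ independent standard normal regressors $\xi_{vj}$. There is room for them because $M\le\sqrt p/2$. Draw independent uniform indices $j_v$, and set $z_v=z_v^\circ+\eta\xi_{vj_v}$. Each row of the resulting covariance matrix has at most 8 nonzero entries.

The variable $\sum_vz_v^\circ$ is uncorrelated with every regressor. So $\beta$ equals $-1$ on the $z_v$ with $v\ne0$, equals $\eta$ on the $\xi_{vj_v}$, and vanishes elsewhere. In particular, $\|\beta\|^2=M-1+M\eta^2\le B^2$.

For an estimate $b$, let $w$ be the torus part of $(1,-b')'$, and let $b_{v\cdot}$ be its coefficients on the $\xi_{vj}$. Then

$$\mathcal E(b)=w'\mathcal Lw+\sum_v\|\eta w_ve_{j_v}-b_{v\cdot}\|^2.$$

If some $w_v<1/2$, Lemma 2 gives $\mathcal E(b)\ge1/16$. Otherwise, let $\hat\jmath_v$ maximize $b_{vj}$. Each $v$ with $\hat\jmath_v\ne j_v$ then contributes at least $\eta^2/8$.

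Given the other indices, the Kullback–Leibler divergence between two values of $j_v$ is at most $5T\eta^2\le(\log p)/4$. Fano's inequality gives

$$\Pr(\hat\jmath_v\ne j_v)\ge1-\frac{(\log p)/4+\log2}{(\log p)/2}\ge\frac25.$$

With probability at least $1/5$, therefore,

$$\mathcal E(b)\ge\min\{1/16,\,M\eta^2/32\}\ge c\min\{1,B^2\log p/T\}.\qquad∎$$

### 7.4 Proof of Theorem 3

Here $c$ and $C$ depend only on $n$. In Sections 7.4.1 to 7.4.3 they do not depend on the choice of $\epsilon$ or $\Lambda$.

Let $w_\tau^*$ minimize $\|w\|_H^2$ subject to $w_0=1$. For every $w$ with $w_0=1$,

$$\|w\|_H^2=\|w_\tau^*\|_H^2+\|w-w_\tau^*\|_H^2. \tag{10}$$

We show by induction that the following properties hold after stage $k$, with $\tau=\tau_k$. The conditional probability of failure will be at most $p^{-2}$ per stage.

- **(P1)** The vector $w$ and all probes have at most $s_k$ nonzero entries.
- **(P2)** Every probe has $\|f\|_H\le2$. For small $I$ and $a\in\mathbb R^I$, $\|a\|^*\le6n\max_{f\in\mathcal F_I}|f'a|$.
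- **(P3)** $\|w-w_\tau^*\|_H\le\frac12\sqrt\tau\,\|w_\tau^*\|$.

At $k=0$ we have $H\succeq4I$ and $H_{ii}\le5$. This gives (P2), and (P1) is clear. By (10), $\|e_0-w_4^*\|_H^2\le1$, which gives (P3).

Now fix $k\ge1$. Condition on the earlier observations, and suppose that the properties hold after stage $k-1$. Below, $w$ and $\mathcal F_I$ are the inputs to stage $k$, $S_0=\operatorname{supp}(w)$, and $H=\Sigma+\tau_kI$. Since $H\preceq\Sigma+\tau_{k-1}I\preceq2H$, property (P2) holds for this $H$ with $9n$ in place of $6n$.

#### 7.4.1 The probes

**Lemma 3** *If $a$ has at most $2n$ nonzero entries, then $\|a\|_A^*\le9n\max_{f\in\mathcal F(A)}|f'a|$ for every nonempty $A$.*

**Proof.** The sets $I_i=\operatorname{supp}(a)\cap A^{(i)}$ increase with $i$, so $I_i=I_{i+1}$ for some $i\le2n$. If $I_i$ is empty, then $\|a\|_A^*=0$.

Otherwise, let $\tilde a$ be the restriction of $a$ to $I_i$. It agrees with $a$ on $A^{(i+1)}$, which contains $A$ and the supports of the probes in $\mathcal F_{I_i}$. Hence

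$$\|a\|_A^*\le\|\tilde a\|^*\le9n\max_{f\in\mathcal F_{I_i}}|f'a|.\qquad∎$$

#### 7.4.2 Probability bound

Put $\bar r=2nr$, $J^+=S_0\cup\mathcal N(J,11\bar r)$ and $Z=\hat\Sigma_k-\Sigma$. The next lemma charges the search cost once for each neighbourhood, however many variables it contains.

**Lemma 4** *If $\Lambda$ is large enough, then with probability at least $1-p^{-2}$,*

$$\chi(J^+,Z)\le\gamma^2|J|\qquad\text{for all }J\text{ with }1\le|J|\le s_k. \tag{11}$$

**Proof.** We have $\log s_k\le Cr$, and (P1) gives $|A^{(i+1)}|\le|A^{(i)}|+2ns_k|A^{(i)}|^{2n}$. There are also at most $Cp^{2n}$ probes in total. For the sets in (11), it follows that

$$|J^+|\,|\mathcal F(J^+)|\le e^{CL}. \tag{12}$$

Define the convex function $\Phi(M)=\max_J(\chi(J^+,M)-\gamma^2|J|/2)_+$, where $J$ ranges over the same sets.

We use Gaussian decoupling, as in Levina and Vershynin (2012). Let $\tilde z_t$ be independent copies of the current observations. Then $g_t=(z_t+\tilde z_t)/\sqrt2$ and $h_t=(z_t-\tilde z_t)/\sqrt2$ are independent $N(0,\Sigma)$ vectors, and $z_tz_t'-\tilde z_t\tilde z_t'=g_th_t'+h_tg_t'$. The matrix $W=K^{-1}\sum_tg_th_t'$ has the same law as its transpose. By Jensen's inequality and convexity,

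$$E\Phi(Z)\le E\Phi(W+W')\le E\Phi(2W).$$

Let $\mathcal G$ be the event that $K^{-1}\sum_t(f'g_t)^2\le8$ for all probes. Since $f'\Sigma f\le4$, we have $\Pr(\mathcal G^c)\le Cp^{2n}e^{-K/8}$. Also $\Phi(2W)\le\sum_{f,v}(2f'We_v)^2$, whose $L^2$ norm is at most $Cp^{2n+1}$. As $K\ge\Lambda\log p$, the Cauchy–Schwarz inequality gives $E[\Phi(2W)1_{\mathcal G^c}]\le p^{-9}$.

Now condition on values of $(g_t)$ in $\mathcal G$. Each $2f'We_v$ is centred normal with variance at most $32/K$. By (12) and $K\eta^2\ge\Lambda L$,

$$E\chi(J^+,2W)\le e^{CL}\,\frac{32}K\,e^{-K\eta^2/64}\le\frac1K.$$

Write $h_t=\Sigma^{1/2}\xi_t$ with $\xi_t$ standard normal. A change in $(h_t)$ alters $\max_f|2f'We_v|$ by at most $\sqrt{32/K}$ times the Euclidean change in $(h_{tv})_t$. Summing squares over $v$ shows that $\chi(J^+,2W)^{1/2}$ is $\sqrt{32n/K}$-Lipschitz in $(\xi_t)$.

A 1-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Hence $E\exp\{cK\chi(J^+,2W)\}\le2$. Since $K\gamma^2\ge\Lambda\log p$,

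$$E\big(\chi(J^+,2W)-\gamma^2|J|/2\big)_+\le\frac2{cK}e^{-cK\gamma^2|J|/2}\le(p+1)^{-10|J|}.$$

Summing over $J$ and adding the contribution of $\mathcal G^c$ gives $E\Phi(Z)\le3p^{-9}$.

Finally, $\gamma^{-2}\le K\le p$. By Markov's inequality, $\Phi(Z)\le\gamma^2/2$ with probability at least $1-p^{-2}$. This implies (11). ∎

For the rest of the stage we assume (11). By monotonicity of $\chi$ and the definition of $s_k$,

$$\big(S_0\cup\mathcal N(I,r),\,\Sigma\big)\ \text{ is admissible for every small } I. \tag{13}$$

#### 7.4.3 Accuracy of every admissible pair

**Lemma 5** *If $\epsilon$ is small enough, then for every admissible $(S,\Gamma)$ and every $d\in\mathbb R^S$, the matrix $\Delta=\Gamma-\Sigma$ satisfies*

$$|d'\Delta w|\le\frac{\sqrt\tau}{200}\|d\|_H\|w\|,\qquad|d'\Delta d|\le\frac1{200}\|d\|_H^2.$$

The proof assigns each error to one of its two endpoints so that no neighbourhood receives too much. Orienting edges to bound a spectral norm is a known device for graphs; see Hayes (2006). Here the assignment must also be slow, so that it respects the directions of low variance.

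**Proof.** *Step 1: pieces.* For each $v\in S$, the set $S\cap\operatorname{supp}(\Delta e_v)$ has at most $2n$ points. Split it into the equivalence classes generated by the relation $\operatorname{dist}\le r$.

A *piece* $\alpha$ consists of a column index $v_\alpha$ and one such class $I_\alpha$. Choose $j_\alpha\in I_\alpha$ and put $A_\alpha=S\cap\mathcal N(\{j_\alpha\},\bar r)$. Each class has diameter at most $(2n-1)r$, so $A_\alpha\supset S\cap\mathcal N(I_\alpha,r)$. Define

$$\zeta_\alpha=\Big(\max_{f\in\mathcal F(A_\alpha)}|f'Ze_{v_\alpha}|-\eta\Big)_+,\qquad\nu_v=\Big(\max_{f\in\mathcal F(S)}|f'(\hat\Sigma_k-\Gamma)e_v|-\eta\Big)_+.$$

Admissibility gives $\sum_{v\in S}\nu_v^2\le2n\gamma^2$. There are at most $2n$ pieces per column. So (11) gives, for every nonempty $J\subset S$,

$$\sum\big\{\zeta_\alpha^2:\ v_\alpha\in J^+,\ A_\alpha\subset J^+\big\}\le2n\gamma^2|J|. \tag{14}$$

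Put $t_\alpha=\zeta_\alpha+\nu_{v_\alpha}$. Since $\Delta=Z-(\hat\Sigma_k-\Gamma)$, Lemma 3 gives

$$\|\Delta e_{v_\alpha}\|_{A_\alpha}^*\le9n(2\eta+t_\alpha). \tag{15}$$

*Step 2: a one-sided bound.* Let $\omega:S\times S\to[0,1]$ be slow in its first argument. Call $\alpha$ *active* if $\omega(u,v_\alpha)>0$ for some $u\in I_\alpha$. Suppose that

$$\sum\big\{\zeta_\alpha^2:\ \alpha\text{ active},\ \operatorname{dist}(j_\alpha,j)\le2\bar r\big\}\le2n\gamma^2\qquad\text{for all }j\in S. \tag{16}$$

Let $\Delta^\omega$ have entries $\omega(u,v)\Delta_{uv}$ on $S\times S$ and zeros elsewhere. We claim that

$$\|\Delta^\omega g\|_S^*\le C\epsilon\sqrt\tau\,\|g\|\qquad\text{for all }g\in\mathbb R^S. \tag{17}$$

Let $b_\alpha$ be the restriction of $\Delta^\omega e_{v_\alpha}$ to $I_\alpha$. Then $\Delta^\omega g=\sum_\alpha g_{v_\alpha}b_\alpha$, and only active pieces contribute.

The slow function $\phi_\alpha=(1-\operatorname{dist}(\cdot,I_\alpha)/r)_+$ equals one on $I_\alpha$ and vanishes on the other classes of the same column. Hence, for $d\in\mathbb R^S$,

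$$b_\alpha'd=(\Delta e_{v_\alpha})'\big(\omega(\cdot,v_\alpha)\,\phi_\alpha\,d\big).$$

The last vector is supported on $A_\alpha$. By Lemma 1(ii), its $H$-norm is at most $9\|d\|_H$. Thus (15) gives $\|b_\alpha\|_S^*\le C(\eta+t_\alpha)$.

Consider first the pieces with $t_\alpha\le\eta$. Their entries are at most $C\eta$ in absolute value, because $\|e_u\|_H\le2$. They form a matrix with at most $2n$ nonzero entries in each row and column, so its operator norm is at most $C\eta$. Their contribution to (17) is at most $C\eta\tau^{-1/2}\|g\|=C\epsilon\sqrt\tau\|g\|$.

Now consider the active pieces with $t_\alpha>\eta$, for which $\|b_\alpha\|_S^*\le Ct_\alpha$. Write $\alpha\approx\alpha'$ if $\operatorname{dist}(j_\alpha,j_{\alpha'})\le2\bar r$. For the matrix $P$ of Lemma 1(iii), $b_\alpha'Pb_{\alpha'}=0$ unless $\alpha\approx\alpha'$. With all sums restricted to these pieces,

$$\Big(\Big\|\sum_\alpha g_{v_\alpha}b_\alpha\Big\|_S^*\Big)^2\le C\sum_{\alpha\approx\alpha'}|g_{v_\alpha}g_{v_{\alpha'}}|\,t_\alpha t_{\alpha'}\le C\sum_\alpha g_{v_\alpha}^2\sum_{\alpha'\approx\alpha}t_{\alpha'}^2\le C\gamma^2\|g\|^2.$$

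The middle step uses $2|ab|\le a^2+b^2$ with $a=g_{v_\alpha}t_{\alpha'}$ and $b=g_{v_{\alpha'}}t_\alpha$. The last step uses (16) and the bound on $\sum_v\nu_v^2$. This proves (17).

The choice $\omega(u,v)=1\{v\in S_0\}$ satisfies (16), by (14) with $J=\{j\}$. Taking $g=w$ proves the first assertion of the lemma for small $\epsilon$.

*Step 3: an ordering of $S$.* For $j\in A\subset S$, put

$$m(j,A)=\sum\big\{\zeta_\alpha^2:\ \operatorname{dist}(j_\alpha,j)\le5\bar r,\ \operatorname{dist}(v_\alpha,A)\le r\big\}.$$

Every nonempty $A$ contains a point $j$ with $m(j,A)\le2n\gamma^2$. To see this, take a maximal set $J\subset A$ whose points are more than $10\bar r$ apart. The sum $\sum_{j\in J}m(j,A)$ counts each piece at most once. Every point of $A$ is within $10\bar r$ of $J$, so each counted piece has $v_\alpha\in J^+$ and $A_\alpha\subset J^+$. By (14), the sum is at most $2n\gamma^2|J|$, and one of its terms is at most $2n\gamma^2$.

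Remove such points from $S$ one at a time, and let $\operatorname{rk}(j)$ be the step at which $j$ is removed. With $S_j=\{u\in S:\operatorname{rk}(u)\ge\operatorname{rk}(j)\}$, we obtain

$$m(j,S_j)\le2n\gamma^2\qquad\text{for all }j\in S. \tag{18}$$

*Step 4: smoothing the ordering.* Let $\operatorname{rk}_i(u)$ be the largest rank in $S\cap\mathcal N(\{u\},i)$. For $i,i'$ independent and uniform on $\{1,\dots,r\}$, define

$$\omega(u,v)=\Pr\big(\operatorname{rk}_i(u)<\operatorname{rk}_{i'}(v)\big)+\tfrac12\Pr\big(\operatorname{rk}_i(u)=\operatorname{rk}_{i'}(v)\big).$$

Then $\omega(u,v)+\omega(v,u)=1$. If $u$ and $u'$ are adjacent, then $\operatorname{rk}_i(u')\le\operatorname{rk}_{i+1}(u)$. Shifting $i$ by one shows that $\omega(u',v)\ge\omega(u,v)-1/r$. So $\omega$ is slow in its first argument.

To check (16), fix $j\in S$, and let $j^*$ have the smallest rank in $S\cap\mathcal N(\{j\},3\bar r)$. Take a piece $\alpha$ counted in (16), and $u\in I_\alpha$ with $\omega(u,v_\alpha)>0$. Since $\operatorname{dist}(u,j)\le3\bar r$,

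$$\operatorname{rk}(j^*)\le\operatorname{rk}(u)\le\operatorname{rk}_r(v_\alpha).$$

Hence $\operatorname{dist}(v_\alpha,S_{j^*})\le r$. Also $\operatorname{dist}(j_\alpha,j^*)\le5\bar r$. The piece is therefore counted in $m(j^*,S_{j^*})$, and (16) follows from (18).

Since $\Delta$ is symmetric, (17) now gives

$$|d'\Delta d|=2|d'\Delta^\omega d|\le C\epsilon\sqrt\tau\,\|d\|_H\|d\|\le C\epsilon\|d\|_H^2.$$

This proves the second assertion for small $\epsilon$. ∎

#### 7.4.4 Completing the induction

Property (P1) holds by construction.

*Property (P2).* Lemma 5 gives $\|f\|_H\le2$ for all $f\in\mathcal K$. For small $I$ and nonzero $a\in\mathbb R^I$, put

$$d=(1-\operatorname{dist}(\cdot,I)/r)_+\,H^{-1}a.$$

Then $a'd=(\|a\|^*)^2$, and Lemma 1(ii) gives $\|d\|_H\le3\|a\|^*$. By (13), $d/\|d\|_H\in\mathcal K$. Thus $\max_{f\in\mathcal K}f'a\ge\|a\|^*/3$.

In particular, the maximal determinant in step (c) is nonzero. By Cramer's rule, the restriction to $I$ of any $f\in\mathcal K$ is a combination of the chosen restrictions with coefficients in $[-1,1]$. This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Since $|I|\le2n$, (P2) follows.

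*Property (P3).* Write $w^*=w_\tau^*$ and $\delta=\sqrt\tau\|w^*\|$. Comparing the objectives at $\tau$ and $2\tau$, and using (10), gives $\|w_{2\tau}^*\|\le\|w^*\|$ and $\|w_{2\tau}^*-w^*\|_H\le\delta$. With (P3) from the previous stage, this yields

$$\|w-w^*\|_H\le2\delta,\qquad\sqrt\tau\|w\|\le3\delta.$$

Let $\tilde w=w^*\cos\theta$, where $\theta=\frac\pi2\min\{1,\operatorname{dist}(\cdot,0)/r\}$. This vector is supported on $\mathcal N(\{0\},r)$ and has $\tilde w_0=1$. Lemma 1(i) and (10) give $\|\tilde w-w^*\|_H^2\le\delta^2/5000$. By (13), the increment $\tilde w-w$ is available in step (b) with $\Gamma=\Sigma$.

Let $d$ be the chosen increment, and put $e=\|w+d-w^*\|_H$. By Lemma 5, its objective value differs from $\|w+d\|_H^2-\|w\|_H^2$ by at most $(\|d\|_H^2+\tau\|w\|^2)/100$. Optimality, (10) and $\|d\|_H\le e+2\delta$ give

$$e^2\le\frac{\delta^2}{5000}+\frac{(e+2\delta)^2+9\delta^2}{100}\le\frac{\delta^2}{5000}+\frac{2e^2+17\delta^2}{100}.$$

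Hence $e\le\delta/2$, which is (P3).

#### 7.4.5 The risk bound

There are at most $T\le p$ stages, so all succeed with probability at least $1-1/p$. Let $\tau$ and $w$ be the final values, and define $\delta=\sqrt\tau\|w_\tau^*\|$ and $e=\|w-w_\tau^*\|_H$. By (P3), $\sqrt\tau\|w\|\ge\delta-e\ge e$. Therefore (10) gives

$$R(\hat\beta_S)=\|w_\tau^*\|_H^2+e^2-\tau\|w\|^2\le\|w_\tau^*\|_H^2=\min_b\big\{R(b)+\tau(1+\|b\|^2)\big\}.$$

It remains to bound $\tau$. With $\epsilon$ and $\Lambda$ now fixed, summing the geometrically increasing bounds from (5) gives

$$K_1+\dots+K_k\le C\Big(\frac{\log p}{\tau_k}+\min\Big\{\frac{\log p}{\tau_k^2},\ \tau_k^{-5/2}\Big\}\Big).$$

For a large enough constant $C'$, the right side is at most $T$ whenever $\tau_k\ge C'\psi$. The first stage that is not run therefore has $\tau_k<C'\psi$. So the final value satisfies $\tau\le\min\{4,2C'\psi\}$. ∎

## References

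B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

P. Bickel and E. Levina. Covariance regularization by thresholding. *Annals of Statistics*, 36:2577–2604, 2008.

T. Cai and H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40:2389–2420, 2012.

S. Chaudhuri, M. Drton, and T. Richardson. Estimation of a covariance matrix with zeros. *Biometrika*, 94:199–216, 2007.

H. Cycon, R. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

S. Demko, W. Moss, and P. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

Y. Dendramis, L. Giraitis, and G. Kapetanios. A regularization approach for estimation and variable selection in high dimensional regression models. Working Paper 06-2021, Athens University of Economics and Business, 2021.

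N. El Karoui. Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Annals of Statistics*, 36:2717–2756, 2008.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70:849–911, 2008.

T. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, 2006.

X. J. Jeng and Z. J. Daye. Sparse covariance thresholding for high-dimensional variable selection. *Statistica Sinica*, 21:625–657, 2011.

J. Jin, C.-H. Zhang, and Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15:2723–2772, 2014.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. *arXiv:2106.09207*, 2021.

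E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probability Theory and Related Fields*, 153:405–419, 2012.

G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57:6976–6994, 2011.

J. Shao, Y. Wang, X. Deng, and S. Wang. Sparse linear discriminant analysis by thresholding for high dimensional data. *Annals of Statistics*, 39:1241–1265, 2011.

I. Silin and J. Fan. Canonical thresholding for nonsparse high-dimensional linear regression. *Annals of Statistics*, 50:460–486, 2022.

N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6:38–90, 2012.
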